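# ON FINITE CONVERGENCE OF CONTINUOUS MONOTONE PROCESSES TO A SHARP SOLUTION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We begin with an example in the plane. Let $S$ be a rotation through a right angle, let $a>0$ and $\Omega\ge0$, and consider the process

$$\frac{dx}{dt}\in-A(x),\qquad A(x)=\Omega Sx+a\,\partial|x|. \tag{1.1}$$

Antipin [1] used the case $\Omega=0$ to show that a gradient trajectory can reach a sharp minimum in a finite time. He observed the same effect for the smooth function $|x|^{1+\nu}$, $0<\nu<1$, and introduced the condition

$$f(x)-\min f\ge\gamma\,d(x)^{1+\nu}, \tag{1.2}$$

where $d(x)$ is the distance to the solution set. For a convex $f$ and $A=\partial f$, this condition implies

$$d(x)\le C|u|^{1/\nu}\qquad\text{for } u\in A(x). \tag{1.3}$$

Inequality (1.3) contains no goal function. It therefore makes sense for saddle-point problems, variational inequalities, and all other monotone inclusions $0\in A(x)$. We ask whether it still forces finite convergence, and whether finite convergence can have any other cause.

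Let us test (1.1). For $x\ne0$ we have $|u|^2=\Omega^2|x|^2+a^2$. If $\Omega=a^{1-1/\nu}$, then $|x|\le|u|a^{1/\nu-1}\le|u|^{1/\nu}$, so (1.3) holds with $C=1$ for every $a$. Take $a\le1$ and $|x(0)|=1/\Omega$. The initial speed is at most $\sqrt2$, and the trajectory arrives at the origin at the time

$$t_f=a^{1/\nu-2}.$$

As $a\to0$, this time remains bounded only if $\nu\le1/2$. A large field need not give a fast approach to the solution, because most of the speed may be spent on rotation.

We prove that $1/2$ is the true threshold. The operators below are maximal monotone and have a solution, and trajectories start in the domain of the operator.

- In $\mathbb R^n$, $n\ge2$, condition (1.3) guarantees finite convergence for all operators if and only if $\nu\le1/2$ (Theorem 1).
- In an infinite-dimensional Hilbert space it does so if and only if $\nu<1/2$ (Theorem 3).
- For an operator in $\mathbb R^n$ with a semialgebraic or subanalytic graph, every $\nu<1$ suffices. If its solution is unique, the converse also holds: finite convergence of all trajectories implies (1.3), for small $|u|$, with some $\nu<1$ (Theorem 2).

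Theorems 1 and 3 cover every bound $d(x)\le\varphi(|u|)$ with $\varphi(s)/s$ nondecreasing. The exact conditions are $\varphi(s)=O(s^2)$ and $\int_0^1\varphi(s)s^{-3}ds<\infty$, respectively. Theorem 2 shows, in particular, that for semialgebraic convex minimization with a unique solution, the minima singled out in [1] are the only ones reached in a finite time by all subgradient trajectories.

For gradient systems, sufficient conditions for finite convergence follow from Łojasiewicz inequalities [2, 3]. For coercive $p$-homogeneous convex functionals, finite convergence occurs exactly when $p<2$ [4]. In the absence of a potential, the usual approach is a Lyapunov inequality [5], such as

$$\langle u,x-x^*\rangle\ge\gamma|x-x^*|^{1+\nu},\qquad u\in A(x), \tag{1.4}$$

which postulates the dissipation (cf. [1, (2.13)]). For the damped Schrödinger equation such an inequality is derived by interpolation [6]. Another approach rescales the field of a strongly monotone problem [7]. Bounds of the form (1.3) were used by Rockafellar [8] and Luque [9] for the proximal iteration. We do not know of earlier necessary and sufficient conditions of this form for continuous monotone processes.

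Theorems 1 and 3 of [1] assert finite convergence of the continuous and iterative *proximal* processes under (1.2). These assertions fail for $\nu>0$: if $f(x)=|x|^{1+\nu}$, then the proximal point of $x$ vanishes only for $x=0$. For this reason we study the differential inclusion itself. No theorem of [1] is used below.

## 2. SHARP SOLUTIONS OF MONOTONE PROBLEMS

Let $A$ be a maximal monotone operator in a real Hilbert space $H$, and let $X^*=A^{-1}(0)$ be nonempty. This set is closed and convex. We denote the projection onto it by $\pi$ and put $d(x)=|x-\pi(x)|$. By Minty's theorem, $I+\lambda A$ is surjective for every $\lambda>0$. Consider the process

$$\frac{dx}{dt}\in-A(x),\qquad x(0)=x^0\in\operatorname{dom}A. \tag{2.1}$$

By [10, Theorem 3.1], it has a unique Lipschitz trajectory, which stays in $\operatorname{dom}A$. We write $u(t)=-\dot x(t)$. For almost all $t$ we have $u(t)\in A(x(t))$ and $|u(t)|\le\min\{|u|:u\in A(x^0)\}$. The distance between two trajectories is nonincreasing, and hence so is the distance to any solution. We call $A$ *finitely convergent* if every trajectory (2.1) reaches $X^*$ in a finite time.

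A *modulus* is a function $\varphi(s)=s\psi(s)$, where $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing. The operator $A$ is *$\varphi$-sharp* if there is a $\delta>0$ such that

$$d(x)\le\varphi(|u|)\qquad\text{whenever } u\in A(x),\ |u|\le\delta. \tag{2.2}$$

If $\varphi(s)=Cs^{1/\nu}$, we say that $A$ is *sharp with exponent $\nu$*. The letters $c$ and $C$ denote positive constants.

Sharpness does not imply (1.4), even for semialgebraic operators. Put $\eta_-=\max\{-\eta,0\}$ and

$$L(\xi,\eta)=\frac{\xi^4\eta}{\xi^2+\eta_-^2}+C(|\xi|^3-\eta_-^3),$$

extended by continuity. The first term has second $\xi$-derivative at least $-O(|\xi|)$ and second $\eta$-derivative $O(\eta_-)$. Thus $L$ is convex-concave for large $C$. The inverse $A$ of the map $(L_\xi,-L_\eta)$ has $X^*=\{0\}$ and is sharp with exponent $1/2$, by homogeneity. But $u=(t,1)$ belongs to $A(x)$ for $x=(2t+3Ct^2,-t^2)$, and $\langle u,x\rangle=O(|x|^2)$ as $t\downarrow0$.

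We shall extract dissipation from (2.2) by comparing the trajectory with points of the graph that lie much closer to $X^*$.

**Lemma 1.** *Let $A$ be $\varphi$-sharp, $x\notin X^*$, $p=\pi(x)$, and $e=(x-p)/d(x)$. For any $0<\sigma\le\delta$ and $0<\theta<1$ there exist $y$ and $w\in A(p+y)$ such that*

$$|w|\le\sigma,\qquad|w-\sigma e|\le\theta\sigma,\qquad|y|\le\varphi(\sigma)/\theta. \tag{2.3}$$

**Proof.** For $\lambda>0$, solve $y+\lambda w=\lambda\sigma e$ with $w\in A(p+y)$. Monotonicity gives $\langle w,y\rangle\ge0$. Multiplying the equation by $w$, we find $|w|\le\sigma$. Since $e$ is normal to $X^*$ at $p$, multiplication by $y$ gives

$$|y|^2\le\lambda\sigma\langle e,y\rangle\le\lambda\sigma\,d(p+y)\le\lambda\sigma\varphi(\sigma).$$

If $\varphi(\sigma)=0$, then $y=0$ and $w=\sigma e$. Otherwise, choose $\lambda\sigma=\varphi(\sigma)/\theta^2$ and use $|w-\sigma e|=|y|/\lambda$. $\square$

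**Lemma 2.** *Let $A$ be $\varphi$-sharp and $\varphi(s)=o(s)$ as $s\to0$. Then every trajectory converges in norm to some $x^*\in X^*$, and*

$$|x(t)-x^*|\le2d(x(t)). \tag{2.4}$$

*If $\int_0^1\varphi(s)s^{-3}ds<\infty$, then $A$ is finitely convergent.*

**Proof.** Apply Lemma 1 with $\theta=1/2$ at $x=x(t)$. By monotonicity,

$$\langle u,x-p\rangle\ge\langle w,x-p\rangle+\langle u-w,y\rangle\ge\sigma d/2-2(|u|+\sigma)\varphi(\sigma).$$

The left-hand side equals $-d\,\dot d$. Hence, for almost all $t$ with $d=d(x(t))>0$,

$$\dot d\le-\sigma/4\qquad\text{if } 0<\sigma\le\delta \text{ and } d\ge8(|u|+\sigma)\psi(\sigma). \tag{2.5}$$

Let $|u(t)|\le v$, $\sigma_k=2^{-k}\delta$, and $\rho_k=8(v+\delta)\psi(\sigma_k)$. The distance falls to $\rho_0$ within the time $4d(x^0)/\delta$. It then falls from $\rho_k$ to $\rho_{k+1}$ within the time $4\rho_k/\sigma_{k+1}$. Thus $d\to0$, and the total time during which $d>0$ is at most

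$$\frac{4d(x^0)}{\delta}+64(v+\delta)\sum_{k\ge0}\frac{\psi(\sigma_k)}{\sigma_k}.$$

This series converges if the integral does. Finally, $|x(t')-\pi(x(t))|\le d(x(t))$ for $t'\ge t$, which gives convergence in norm and (2.4). $\square$

Lemma 2 covers $\nu<1/2$. For larger exponents we need estimates averaged along the trajectory.

## 3. CONVERGENCE IN A FINITE TIME IN A FINITE-DIMENSIONAL SPACE

Let $H=\mathbb R^n$ and $0\in X^*$, and fix a bound $v>0$ for the speed. We show that a trajectory which lingers at the distance $r$ from the origin must oscillate in a certain direction, and that monotonicity suppresses this oscillation at smaller distances.

For $r,s>0$, let $W(r,s)$ be the set of convex combinations $\sum\lambda_iu_i$ such that

$$u_i\in A(x_i),\qquad|x_i|\le r,\qquad|u_i|\le v,\qquad\sum\lambda_i\langle u_i,x_i\rangle\le rs.$$

Define

$$U(r,s)=\{a\in W(r,s):\ |a+b|\le2s\ \text{ for some } b\in W(r,s)\},$$

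$$h_{r,s}(y)=\sup\{|\langle a,y\rangle|:\ a\in U(r,s)\}.$$

These sets contain zero and increase with $r$ and $s$. The function $h_{r,s}$ is a seminorm, and $h_{r,s}(y)\le v|y|$.

**Lemma 3.** *Let $p\in X^*$, $w\in A(p+y)$, $|p|\le r$, and $|y|\le r$.*

(a) *Suppose that a trajectory satisfies $|x(t)|\le r$ and $|u(t)|\le v$ on an interval $I$ of length $r/s$, and that*

$$\int_E\langle w,x(t)-p-y\rangle\,dt\ge3r^2 \tag{3.1}$$

*for some measurable $E\subset I$. Then $h_{r,s}(y)\ge rs$.*

(b) *For all $0<r'\le r$ and $s'>0$,*

$$h_{r',s'}(y)\le|\langle w,p\rangle|+|w|(r'+|y|)+6rs'. \tag{3.2}$$

**Proof.** (a) Put $a=(s/r)\int_Eu\,dt$ and $b=(s/r)\int_{I\setminus E}u\,dt$. We have $\langle u,x\rangle\ge0$ and $\int_I\langle u,x\rangle dt\le r^2/2$. The mean of a bounded measurable function with values in $\mathbb R^{n+1}$ lies in the convex hull of its values. Apply this to the function equal to $(u,\langle u,x\rangle)$ on $E$ and to zero on $I\setminus E$. Since $0\in A(0)$, we obtain $a\in W(r,s)$. Likewise $b\in W(r,s)$. The displacement over $I$ is at most $2r$, so $|a+b|\le2s$ and $a\in U(r,s)$.

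By monotonicity,

$$-\langle u,y\rangle\ge\langle w,x-p-y\rangle-\langle u,x-p\rangle.$$

The function $\langle u,x-p\rangle=-\frac12\frac d{dt}|x-p|^2$ is nonnegative, and its integral over $I$ is at most $2r^2$. Integration over $E$ therefore gives $-\langle a,y\rangle\ge rs$.

(b) Put $\Delta=|\langle w,p\rangle|+|w|(r'+|y|)$. If $u\in A(x)$ and $|x|\le r'$, monotonicity gives $\langle u,p\rangle\le\langle u,x\rangle$ and $\langle u,p+y\rangle\le\langle u,x\rangle+\Delta$. Thus every $a\in W(r',s')$ satisfies

$$\langle a,p\rangle\le r's',\qquad\langle a,p+y\rangle\le r's'+\Delta.$$

If $a\in U(r',s')$, the same inequalities hold for some $b$ with $|a+b|\le2s'$. Hence

$$-\langle a,p\rangle\le r's'+2rs',\qquad-\langle a,p+y\rangle\le r's'+\Delta+4rs'.$$

Writing $y=(p+y)-p$, we obtain (3.2). $\square$

**Lemma 4.** *Let $A$ be $\varphi$-sharp with $\varphi(s)=o(s)$, and let a trajectory with $|u(t)|\le v$ tend to zero. There is a constant $K=K(n)$, and for each $\theta\in(0,1/32]$ there is an $r_\theta>0$, with the following property. Suppose that*

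$$r\le r_\theta,\qquad Ks\le\delta,\qquad\varphi(Ks)\le\theta^2r, \tag{3.3}$$

*and that $r/2\le|x(t)|\le r$ on an interval of length $r/s$. Then some vector $y$ satisfies, for all $s'>0$,*

$$|y|\le\varphi(Ks)/\theta\le\theta r,\qquad h_{r,s}(y)\ge rs,\qquad h_{\theta r,s'}(y)\le4K\theta rs+6rs'. \tag{3.4}$$

**Proof.** Choose $r_\theta$ so that $\langle e,p\rangle\le\theta|p|$ whenever $p\in X^*$, $|p|\le r_\theta$, and $e$ is a unit normal to $X^*$ at $p$. This is possible by compactness. Indeed, if $p_k\to0$ and the corresponding normals $e_k$ tend to $e$, then $e$ is normal at zero, so $\langle e_k,p_k\rangle\le|e_k-e||p_k|$.

Partition the ball of radius $r$ into $m=m(n)$ Borel sets of diameter at most $r/16$, and put $K=24m$. The trajectory lies in one of these sets on a subset $E$ of the given interval of measure at least $r/(sm)$. Choose $t^*\in E$ and apply Lemma 1 at $x(t^*)$ with $\sigma=Ks$. Here $|p|\le r$ and $|y|\le\theta r$, while $d(x(t^*))\ge r/4$ by (2.4). For $t\in E$ we obtain

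$$\langle w,x(t)-p-y\rangle\ge\sigma r\left(\frac{1-\theta}4-\frac1{16}-\theta\right)\ge\frac{\sigma r}8.$$

Thus (3.1) holds. Moreover, $0\le\langle e,p\rangle\le\theta r$, so $|\langle w,p\rangle|\le2\theta\sigma r$. Lemma 3 now gives (3.4). $\square$

**Theorem 1.** *Let $n\ge2$, and let $\varphi$ be a modulus. Every $\varphi$-sharp maximal monotone operator in $\mathbb R^n$ is finitely convergent if and only if*

$$\varphi(s)=O(s^2),\qquad s\to0. \tag{3.5}$$

*If* (3.5) *fails, there is a convex-concave function $L\in C^1(\mathbb R^2)$ whose field $(L_\xi,-L_\eta)$ is $\varphi$-sharp and whose unique saddle point is reached by no trajectory starting elsewhere.*

**Proof.** *Sufficiency.* Suppose that a trajectory never reaches $X^*$. By Lemma 2 it converges to a solution, which we take as the origin. Let $\tau_j$, $j\ge0$, be the length of the time interval on which $2^{-j-1}\le|x(t)|\le2^{-j}$. Each $\tau_j$ is finite, and $\sum\tau_j=\infty$. For $0<\tau<1$, let $N(\tau)$ be the number of indices with $\tau_j\ge\tau$. We shall prove that

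$$N(\tau)\le C\bigl(1+\ln(1/\tau)\bigr). \tag{3.6}$$

All constants in this argument are independent of $j$ and $\tau$.

Fix $\theta=2^{-k}\le1/32$ with $(4K+6)\theta\le1/3$. Suppose that $\tau_j\ge\tau$, and put $r=2^{-j}$ and $s=r/\tau$. By (3.5), conditions (3.3) hold if $r\le c\tau^2$ with $c$ sufficiently small. This restriction excludes only $O(1+\ln(1/\tau))$ indices. For each of the others, Lemma 4 with $s'=\theta s$ gives a vector $y$ such that

$$h_{r,r/\tau}(y)\ge rs,\qquad h_{\theta r,\theta r/\tau}(y)\le rs/3,\qquad c_1\tau|y|\le rs/3.$$

The last inequality holds for a suitable constant $c_1>0$ because $|y|\le Cs^2$.

For fixed $\tau$, introduce the norms

$$\|y\|_r=\max\{c_1\tau|y|,\ h_{r,r/\tau}(y)\}.$$

Their unit balls $B_r$ expand as $r$ decreases. We have just shown that $B_{\theta r}$ contains a point $z$ with $\|z\|_r\ge3$. It therefore contains both $B_r$ and $(z+B_r)/2$, and these two sets have disjoint interiors. Consequently,

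$$\operatorname{vol}B_{\theta r}\ge(1+2^{-n})\operatorname{vol}B_r. \tag{3.7}$$

All the $B_r$ lie between the Euclidean balls of radii $1/\max\{v,c_1\}$ and $1/(c_1\tau)$. In each residue class modulo $k$, inequality (3.7) can thus hold for only $O(1+\ln(1/\tau))$ indices $j$. This proves (3.6). Now

$$\sum_j\min\{\tau_j,1\}=\int_0^1N(\tau)\,d\tau<\infty.$$

Since each $\tau_j$ is finite, it follows that $\sum\tau_j<\infty$, a contradiction.

*Necessity.* We superpose infinitely many rotations acting at different scales. Take an odd $g\in C_c^\infty(\mathbb R)$ with $g(t)=t$ on $[-1,1]$. Define $G$ by $G''=|g''|\max|g|$ and $G(0)=G'(0)=0$. The function

$$\ell(\xi,\eta)=g(\xi)g(\eta)+G(\xi)-G(\eta)$$

is convex-concave. Its field $\Phi=(\ell_\xi,-\ell_\eta)$ is monotone, Lipschitz, and bounded by some $M$. For $x=(\xi,\eta)$ in the unit disk it equals $Sx=(\eta,-\xi)$. The zero set of $\Phi$ is convex, so it consists of the origin alone. Since $G'$ is a nonzero constant near each of $\pm\infty$, there are $R\ge1$ and $c>0$ such that

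$$\langle\Phi(x),x\rangle\ge c|x|\quad(|x|\ge R),\qquad|\Phi(x)|\ge c|x|\quad(|x|\le R).$$

If (3.5) fails, then $\limsup_{s\to0}\psi(s)/s=\infty$. We can therefore choose $a_0>a_1>\dots>0$ successively so that the ratios $\Omega_k=a_{k-1}/a_k$ satisfy

$$\Omega_k\ge2R,\qquad\sum_{j<k}\Omega_j\le c\,\Omega_k/2,\qquad\psi(a_k)\ge1/\Omega_k.$$

Put

$$A(x)=\Lambda\sum_{k\ge1}a_{k-1}\Phi(x/a_k). \tag{3.8}$$

The series converges uniformly. Its sum is the field of the convex-concave $C^1$ function $L(x)=\Lambda\sum a_{k-1}a_k\ell(x/a_k)$, and it is maximal monotone.

Let $Ra_{k+1}\le|x|\le Ra_k$, $k\ge1$. Every term has a nonnegative radial component, so the term with index $k+1$ gives $|A(x)|\ge\Lambda ca_k$. The terms with $j<k$ equal $\Omega_jSx$, and those with $j>k$ have total norm at most $2Ma_k$. Hence also

$$|A(x)|\ge\Lambda(c\,\Omega_k|x|/2-2Ma_k).$$

For sufficiently large $\Lambda=\Lambda(c,M)$, these two bounds imply $s:=|A(x)|\ge\max\{a_k,\Omega_k|x|\}$. Therefore

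$$|x|\le s/\Omega_k\le s\psi(a_k)\le\varphi(s).$$

For $|x|\ge Ra_1$, the first term gives $|A(x)|\ge a_0$. Thus $X^*=\{0\}$, and (2.2) holds with $\delta=a_0/2$.

For $|x|\le a_k$, the first $k$ terms of (3.8) are orthogonal to $x$, so the radial speed is at most $2\Lambda Ma_k$. Crossing the ring $a_k/2\le|x|\le a_k$ takes at least the time $1/(4\Lambda M)$. A trajectory starting away from the origin would have to cross infinitely many such rings to reach it.

To extend the example to a larger space, take its product with the subdifferential of the norm on the orthogonal complement, and reduce $\delta$ below $1$. The theorem is proved. $\square$

The Hölder condition on the field, which was used in [1], changes the threshold in a precise way. Let $1/2<\nu<1$, and let $A:H\to H$ be sharp with exponent $\nu$ and Hölder continuous with exponent $\kappa$. Then $|u|\le Cd^\kappa$. If $\kappa>2-1/\nu$, we can take $\sigma=d^m$ in (2.5) for small $d$, with $m<1$ close to $1$, and finite convergence follows. If $\kappa=2-1/\nu$, we can take $a_0$ small and $a_{k-1}=a_k^\kappa$ in (3.8). This counterexample is $\kappa$-Hölder, because $\sum a_k^\kappa\min\{1,t/a_k\}=O(t^\kappa)$.

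## 4. CONVERGENCE IN A FINITE TIME FOR SUBANALYTIC PROBLEMS

The field (3.8) changes its behavior at infinitely many scales. We now assume that the graph of $A$ is a subanalytic subset of $\mathbb R^{2n}$. This includes all monotone problems with semialgebraic data.

We use the following standard facts [13]. Bounded subanalytic sets are globally subanalytic. The class of globally subanalytic sets contains the semialgebraic sets and is closed under first-order definitions. A family of nonempty sets in this class has a selection in the class. A bounded function of $r>0$ in this class has a convergent expansion near zero in nonnegative powers of $r^{1/k}$ for some integer $k$.

We keep the notation of Section 3, with $0\in X^*$.

**Lemma 5.** *Let the graph of $A$ be subanalytic, let $\beta\in(0,1]$ be rational, and write $h_r=h_{r,r^\beta}$. For every $M>0$ there is a $\theta\in(0,1/32]$ such that, for all sufficiently small $r$, no vector $y$ satisfies*

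$$|y|\le\theta r,\qquad h_r(y)\ge r^{1+\beta},\qquad h_{\theta r}(y)\le M\theta^\beta r^{1+\beta}. \tag{4.1}$$

**Proof.** By Carathéodory's theorem, $n+2$ terms suffice in the definition of $W$. Hence the family $U_r=U(r,r^\beta)$, $0<r\le1$, is globally subanalytic.

There are $b_1(r),\dots,b_n(r)\in U_r$ such that every element of $U_r$ is a linear combination of them with coefficients in $[-2,2]$. To see this, choose from $U_r$ a basis of its linear span whose volume is at least half the supremum of such volumes, apply Cramer's rule, and complete the list with zeros. By the selection property we may take the $b_i$ globally subanalytic. Then

$$b_i(r)=\sum_{q\in P}c_{iq}r^q+O(r^\beta),$$

where $P\subset[0,\beta)$ is a finite set containing zero. Put $\mu=\max P$.

For $0<t\le1$ and $0<\theta<1$, we have $b_i(t\theta r)\in U_{\theta r}$. Thus

$$\Bigl|\sum_{q\in P}\langle c_{iq},y\rangle(\theta r)^qt^q\Bigr|\le h_{\theta r}(y)+C(\theta r)^\beta|y|.$$

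The functions $t^q$ are linearly independent on $(0,1]$. Hence each $|\langle c_{iq},y\rangle|(\theta r)^q$ is at most a constant times the right-hand side. It follows that

$$h_r(y)\le2\sum_i|\langle b_i(r),y\rangle|\le C\theta^{-\mu}h_{\theta r}(y)+Cr^\beta|y|,$$

with $C$ independent of $\theta$, $y$, and small $r$. Together with (4.1), this gives $1\le CM\theta^{\beta-\mu}+C\theta$, which is false for small $\theta$. $\square$

**Theorem 2.** *Let $A$ be a maximal monotone operator in $\mathbb R^n$ with a subanalytic graph and a nonempty solution set.*

(a) *If $A$ is sharp with some exponent $\nu\in(0,1)$, then it is finitely convergent.*

(b) *If $A$ is finitely convergent and its solution is unique, then it is sharp with some exponent $\nu\in(0,1)$.*

**Proof.** (a) Take the limit of the trajectory, which exists by Lemma 2, as the origin. Choose a rational $\beta\in(\nu,1)$, and take $\theta$ from Lemma 5 with $M=4K+6$. For $s=r^\beta$ we have $\varphi(Ks)=o(r)$, so (3.3) holds for small $r$. If the trajectory spent the time $r^{1-\beta}$ in the shell $r/2\le|x|\le r$, then (3.4) with $s'=(\theta r)^\beta$ would give (4.1). Thus the time spent in every sufficiently small shell is less than $r^{1-\beta}$. Summation over $r=2^{-j}$ proves (a).

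(b) Let $X^*=\{0\}$, and suppose that $A$ is not sharp with any exponent $\nu<1$. We construct a trajectory that never vanishes.

Since $A^{-1}(0)$ is nonempty and bounded, $A^{-1}$ is bounded near zero [11, Corollary 12.38]. The graph is closed, so the subanalytic function

$$\omega(s)=\sup\{|x|:\ u\in A(x),\ |u|\le s\}$$

tends to zero with $s$. If $\omega(s)=o(s)$, its expansion gives $\omega(s)=O(s^q)$ with $q>1$, contrary to our assumption. Hence there are points

$$u_k\in A(x_k),\qquad0\ne x_k\to0,\qquad|u_k|\le C|x_k|. \tag{4.2}$$

*Step 1. The tangent process.* The resolvent $J=(I+A)^{-1}$ is subanalytic and firmly nonexpansive, and $J(0)=0$. Therefore the limit

$$J_0(z)=\lim_{r\downarrow0}J(rz)/r$$

exists and is uniform on bounded sets. It is firmly nonexpansive and positively homogeneous, so it is the resolvent of a maximal monotone operator $A_0$ whose graph is a cone. The operators $A_r(x)=A(rx)/r$ converge graphically to $A_0$ [11, Theorem 12.32]. The set $D=\operatorname{cl}\operatorname{dom}A_0$ is a convex cone, and its relative interior lies in $\operatorname{dom}A_0$ [11, Theorem 12.41]. By (4.2), we may assume that $x_k/|x_k|$ converges to a point of $D$.

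Let $T(t)$ be the semigroup generated by $A_0$, extended to $D$ by continuity. We claim that, for some $c>0$,

$$|T(2)x|\ge2c|x|,\qquad x\in D. \tag{4.3}$$

Let $V$ be the linear span of $D$. There is a point $z$ in the relative interior of $D$ such that $\langle z,x\rangle\ge0$ on $D$. Otherwise, separation would give a nonzero $b\in V$ which is nonnegative on $D$ and nonpositive on its dual cone in $V$. But then $b$ belongs to that dual cone, and $|b|^2\le0$.

Choose finitely many pairs $w_i\in A_0(z_i)$ such that the convex hull of the $z_i$ contains a ball of $V$ with center $z$ and radius $2\rho>0$. Let $x\ne0$ and $u\in A_0(x)\cap V$. Monotonicity with the pairs $(\lambda z_i,\lambda w_i)$, where $\lambda=|x|/\rho$, gives

$$\langle u,z\rangle+2\rho|u|\le\max_i\langle u,z_i\rangle\le\rho|u|+C|x|.$$

The velocities of the trajectories of $A_0$ lie in $V$. Thus the function $l(x)=\langle x,z\rangle+\rho|x|$ satisfies $dl/dt\ge-C|x|$ along them. Since $l(x)$ is comparable to $|x|$ on $D$, Gronwall's inequality gives (4.3).

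*Step 2. Trajectories starting near $D$.* Graphical convergence of maximal monotone operators, together with convergence of the initial points to a point in the closure of the limiting domain, implies convergence of trajectories on bounded time intervals [10, Theorem 3.16]. If $x(t)$ is a trajectory of $A$, then $x(t)/r$ is a trajectory of $A_r$. By (4.3) and compactness of the unit sphere, there is an $\varepsilon>0$ such that

$$0<r=|x(0)|\le\varepsilon,\quad\operatorname{dist}(x(0),D)\le\varepsilon r\quad\Longrightarrow\quad|x(2)|\ge cr. \tag{4.4}$$

*Step 3. Return to a neighborhood of $D$.* We claim that if $|u(t)|\le1$ and $r=|x(0)|>0$ is sufficiently small, then

$$\operatorname{dist}(x(t),D)\le c\varepsilon r\qquad\text{for some } t\in[1,2]. \tag{4.5}$$

Suppose not. Partition the ball of radius $r$ into $m$ Borel sets of diameter at most $c\varepsilon r/4$, with $m$ independent of $r$. The trajectory lies in one of them on a set $E\subset[1,2]$ of measure at least $1/m$. Choose $t^*\in E$, and let $e$ be the unit vector pointing to $x(t^*)$ from its projection onto $D$. Then $e$ is nonpositive on the cone $D$, and $\langle e,x(t)\rangle\ge3c\varepsilon r/4$ on $E$. Maximality gives $e\in A_0(0)$, that is, $J_0(e)=0$.

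Put $K'=6m/(c\varepsilon)$, $y=J(K're)$, and $w=K're-y$. Then $w\in A(y)$, $|w|\le K'r$, and $|y|=o(r)$ uniformly in $e$. For small $r$ and $t\in E$,

$$\langle w,x(t)-y\rangle\ge\tfrac34K'c\varepsilon r^2-o(r^2)\ge3mr^2.$$

Apply Lemma 3 with $p=0$, $s=r$, and $v=1$. For any fixed $\theta\in(0,1)$ and all small $r$, it gives

$$|y|\le\theta r,\qquad h_{r,r}(y)\ge r^2,\qquad h_{\theta r,\theta r}(y)\le(2K'+6)\theta r^2.$$

This contradicts Lemma 5 with $\beta=1$ and proves (4.5).

Finally, start at a point $x_k$ of (4.2) with large $k$. The hypotheses of (4.4) and (4.5) hold. At some $t\in[1,2]$ we then have

$$cr\le|x(t)|\le r,\qquad\operatorname{dist}(x(t),D)\le\varepsilon|x(t)|.$$

The same hypotheses therefore hold at the nonzero point $x(t)$. The argument can be repeated indefinitely, and each repetition takes at least one unit of time. This trajectory never reaches the origin. The theorem is proved. $\square$

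**Corollary.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex, lower semicontinuous, and semialgebraic, with a unique minimizer $x^*$. Then $\partial f$ is finitely convergent if and only if* (1.2) *holds near $x^*$ with some $\gamma>0$ and $\nu\in(0,1)$.*

**Proof.** The graph of $\partial f$ is semialgebraic, and small subgradients occur only near $x^*$. Thus local validity of (1.2) implies sharpness with exponent $\nu$. Conversely, suppose that $\partial f$ is sharp with exponent $\nu$, and let $x\ne x^*$ and $f(x)<\infty$. Ekeland's principle gives $z$ and $u\in\partial f(z)$ with $|z-x|\le d(x)/2$ and $|u|\le2(f(x)-\min f)/d(x)$. Since $d(z)\ge d(x)/2$, sharpness gives $|u|\ge\min\{\delta,c\,d(x)^\nu\}$. Hence (1.2) holds near $x^*$. It remains to apply Theorem 2. $\square$

## 5. PROCESSES IN AN INFINITE-DIMENSIONAL SPACE

The volume argument of Section 3 is not available in infinite dimensions. There a trajectory can pass to ever higher frequencies without losing speed. The next lemma provides such a motion in a form compatible with monotonicity.

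**Lemma 6.** *There is a real function $g\in C_c^\infty(0,\infty)$ with $\int g^2d\xi=1$ and the following property. Put $g_r(\xi)=r^{3/2}g(r\xi)$, $r>0$. For each fixed $\tau\in\mathbb R$, the quantity*

$$F=\int_0^\infty|e^{-i\tau\xi}g_r(\xi)-g_{r'}(\xi)|^2d\xi,$$

*regarded as a function of $R=r+r'$ and $\varepsilon=r-r'$, is nondecreasing in $R$ and in $|\varepsilon|$.*

**Proof.** For any real $g$, the function $F(R,\varepsilon,\tau)$ is homogeneous of degree two and even in each of $\varepsilon$ and $\tau$. It suffices to check the signs of its derivatives for $R=1$ and $0\le\varepsilon<1$.

We first drop the requirement of compact support and take $g^{(0)}(\xi)=\sqrt2e^{-\xi}$. Direct integration gives

$$F_0=\frac{R^2+\varepsilon^2}2-\frac{R(R^2-\varepsilon^2)^{3/2}}{2(R^2+\tau^2)}.$$

Put $q=\sqrt{1-\varepsilon^2}$ and $b=\tau^2/(1+\tau^2)$. For $R=1$ we obtain $\partial_\varepsilon F_0\ge\varepsilon$ and

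$$2\partial_RF_0=(1-q)^2(2+q)+3q(1-q^2)b+2q^3b^2\ge c\min\{1,\varepsilon^4+\tau^4\}. \tag{5.1}$$

Now take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near zero. Let $g^{(N)}$ be the function $\chi(N^{-1}\ln\xi)g^{(0)}(\xi)$ normalized in $L^2$, and let $F_N$ be the corresponding quantity. By dominated convergence,

$$\xi^j(\xi\partial_\xi)^l\bigl(g^{(N)}-g^{(0)}\bigr)\to0\quad\text{in } L^2,\qquad j,l\ge0.$$

The norm of $\partial_r^l\partial_\tau^j(e^{-i\tau\xi}g_r)$ equals $r^{1-l-j}$ times the norm of a fixed linear combination of the functions $\xi^j(\xi\partial_\xi)^kg$, $k\le l$. Consequently, for $R=1$, the derivatives $\partial_R(F_N-F_0)$ and $\partial_\varepsilon(F_N-F_0)$ tend to zero uniformly in $|\varepsilon|<1$ and $\tau\in\mathbb R$. Every derivative of fixed order tends to zero uniformly in $|\varepsilon|\le1/2$ and $\tau\in\mathbb R$.

For both $F=F_N$ and $F=F_0$, evenness gives $\partial_\varepsilon F=0$ at $\varepsilon=0$. Euler's identity gives $\partial_RF=2F-\varepsilon\partial_\varepsilon F-\tau\partial_\tau F$ at $R=1$. Since $F(1,0,0)=0$ and $F$ is even in $\varepsilon$ and in $\tau$, the Taylor polynomial of degree three of $\partial_RF$ at $(\varepsilon,\tau)=(0,0)$ vanishes. Therefore, uniformly as $N\to\infty$,

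$$|\partial_\varepsilon(F_N-F_0)|\le o(1)\,\varepsilon,\qquad|\partial_R(F_N-F_0)|\le o(1)\min\{1,\varepsilon^4+\tau^4\}.$$

Comparison with the bounds for $F_0$ shows that $g=g^{(N)}$ is suitable for large $N$. $\square$

**Theorem 3.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $\varphi$ be a modulus. Every $\varphi$-sharp maximal monotone operator in $H$ is finitely convergent if and only if*

$$\int_0^1\frac{\varphi(s)}{s^3}\,ds<\infty. \tag{5.2}$$

**Proof.** Condition (5.2) implies $\varphi(s)=o(s)$, so sufficiency follows from Lemma 2. Suppose that the integral diverges. In view of the example and the product construction in Theorem 1, we may assume that $\varphi(s)=O(s^2)$ and that $H=L^2((1,\infty);\mathbb C)$, with the real part of the usual inner product. We prescribe part of the graph near the origin, then prescribe one trajectory, and extend their union.

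For $\rho>0$, put

$$\alpha(\rho)=\inf\{s\in(0,1]:\ \psi(s/2)\ge2\rho\},$$

with $\alpha(\rho)=1$ if this set is empty. The function $\alpha$ is positive and nondecreasing. By Fubini's theorem,

$$\int_0^1\frac{d\rho}{\alpha(\rho)}\ge\int_0^1\!\int_{\alpha(\rho)}^1\frac{ds}{s^2}\,d\rho\ge\int_0^1\frac{\min\{1,\psi(s/2)/2\}}{s^2}\,ds=\infty. \tag{5.3}$$

*Step 1. The graph near the origin.* For $k\ge0$, let $w_k$ denote the restriction of $w\in H$ to the band $2^k\le\xi<2^{k+1}$, and put $\alpha_k=\alpha(2^{-k})$. For $|w|\le1$, define $y=Y(w)$ and $\zeta$ on each band as follows. If $|w_k|\le\alpha_k$, put $y_k=0$ and $\zeta_k=w_k$. Otherwise, put

$$y_k=\frac{w_k}{i\xi+\mu_k},\qquad\zeta_k=\mu_ky_k,$$

where $\mu_k>0$ is chosen so that $|\zeta_k|=\alpha_k$. Such a number exists because $|\zeta_k|$ increases continuously from $0$ to $|w_k|$ with $\mu_k$. We have

$$w=i\xi y+\zeta,\qquad|\xi y|\le|w|,\qquad|\zeta_k|\le\alpha_k,\qquad\langle\zeta_k,y_k\rangle=\alpha_k|y_k|. \tag{5.4}$$

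Multiplication by $i\xi$ is skew-symmetric, and $\zeta_k$ is a subgradient of $\alpha_k|\cdot|$ at $y_k$. Hence the pairs $(Y(w),w)$ form a monotone set. If $y_k\ne0$, then $\alpha_k<|w|$, so $2^{-k}\le\psi(|w|/2)/2$. Together with $|y_k|\le2^{-k}|w_k|$, this gives

$$|Y(w)|\le\varphi(|w|/2). \tag{5.5}$$

*Step 2. The trajectory.* Take $g$ from Lemma 6, with support in $[\xi_0,\xi_1]$, $\xi_0>0$. For $r\le\xi_0$, the function $g_r$ is supported in $[1,\infty)$ and has norm $r$. Its support meets at most $M$ bands, where $M$ does not depend on $r$. On each of these bands $\alpha_k\le\alpha(2r/\xi_0)$. Define $a(r)$, $r(t)$, and $x(t)$ by

$$a(r)=2M\alpha(2r/\xi_0),\qquad\int_{r(t)}^{\xi_0}\frac{d\rho}{a(\rho)}=t,\qquad x(t)=e^{-it\xi}g_{r(t)}.$$

By (5.3), $r(t)$ is defined and positive for all $t\ge0$. It is Lipschitz, decreasing, and convex. Call $t>0$ *regular* if $a$ is continuous at $r(t)$. All but countably many times are regular, and at these times

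$$u=-\dot x=i\xi x+a(r)z,\qquad z=e^{-it\xi}\partial_rg_r.$$

By scaling, $|\xi x|$ and $|z|$ are constant, so $x(t)$ is Lipschitz. Also,

$$\langle z,x\rangle=r,\qquad|z/\xi|=C_1r \tag{5.6}$$

with a constant $C_1>0$.

For fixed $\tau>0$, both $r(t)+r(t+\tau)$ and $r(t)-r(t+\tau)$ are nonincreasing in $t$. By Lemma 6, so is $|x(t+\tau)-x(t)|^2$. Differentiation shows that the pairs $(x(t),u(t))$ at regular times form a monotone set.

*Step 3. Extension.* Put $2\delta=\min\{1,1/(2C_1)\}$. For $|w|\le2\delta$, $y=Y(w)$, and regular $t$, relations (5.4) and (5.6) give

$$\langle u-w,x-y\rangle=\langle a(r)z-\zeta,x-y\rangle\ge a(r)r-C_1a(r)r|w|-M\alpha(2r/\xi_0)\,r\ge0.$$

Thus the pairs of Step 2, together with the pairs $(Y(w),w)$, $|w|\le2\delta$, form a monotone set. Extend it to a maximal monotone operator $A$. Then $0\in A(0)$.

Let $w\in A(y)$, $|w|\le\delta$, and $y\ne0$. Put $w'=w+sy/|y|$, where $0<s\le\delta$. Monotonicity with $(Y(w'),w')$ and (5.5) give

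$$|y|\le|Y(w')|\le\varphi\bigl((|w|+s)/2\bigr).$$

For $w=0$ this is impossible when $s$ is small, so $X^*=\{0\}$. For $w\ne0$ we take $s=|w|$ and obtain (2.2). Hence $A$ is $\varphi$-sharp.

For a regular $t_0$, the curve $x(t_0+t)$ is the trajectory (2.1) with initial point $x(t_0)\in\operatorname{dom}A$. Its norm $r(t_0+t)$ never vanishes. The theorem is proved. $\square$

## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **30**, No. 11, 1703–1713 (1994).
2. J. Bolte, A. Daniilidis, and A. Lewis, *SIAM Journal on Optimization*, **17**, No. 4, 1205–1223 (2007).
3. D. Hauer and J.M. Mazón, *Transactions of the American Mathematical Society*, **372**, 4917–4976 (2019).
4. L. Bungert and M. Burger, *Journal of Evolution Equations*, **20**, 1061–1092 (2020).
5. S.P. Bhat and D.S. Bernstein, *SIAM Journal on Control and Optimization*, **38**, No. 3, 751–766 (2000).
6. R. Carles and C. Gallo, *Communications in Partial Differential Equations*, **36**, No. 6, 961–975 (2011).
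7. K. Garg, M. Baranwal, R. Gupta, and M. Benosman, *IEEE Transactions on Automatic Control*, **68**, No. 8, 5029–5036 (2023).
8. R.T. Rockafellar, *SIAM Journal on Control and Optimization*, **14**, 877–898 (1976).
9. F.J. Luque, *SIAM Journal on Control and Optimization*, **22**, No. 2, 277–293 (1984).
10. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, Amsterdam (1973).
11. R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Berlin (1998).
12. E. Bierstone and P.D. Milman, *Publications Mathématiques de l'IHÉS*, **67**, 5–42 (1988) (background on subanalytic sets for Section 4).
13. L. van den Dries and C. Miller, *Duke Mathematical Journal*, **84**, No. 2, 497–540 (1996).
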